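\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_\infty}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[$\W$-transport in almost linear time]{Planar $\W$-transport with discrete target in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\W$-transport from an arbitrary probability measure to a measure with $N$ atoms. For a polygonal norm on the plane, the bipartite graph that Bansil and Kitagawa associate to this problem can have on the order of $N^2$ vertices of positive weight. We show that its matching problem can nevertheless be solved to accuracy $\delta$ in deterministic time $N^{1+o(1)}\log^{O(1)}(1/\delta)$, given only the ability to evaluate the source measure on convex polygons. For the maximum norm on $\R^d$, $d\geq3$, we lower the exponent from $d$ to $(d+1)/2$. The main tool is a procedure that reduces the number of pieces of a transport plan without changing the mass received by any target. We also prove lower bounds: for explicit transport maps the exponent $(d+1)/2$ is optimal when $d$ is odd, and for every non-polygonal norm on the plane an optimal map can require on the order of $N^2$ pieces.
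\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Statement}
This paper concerns the amount of work needed to solve the $\W$-optimal transport problem when the target is discrete and the source is arbitrary.

Let $\norm{\cdot}$ be a norm on $\R^d$, let $\mu$ be a Borel probability measure on $\R^d$, and let $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$ be a probability measure with all $\nu_i>0$. The \emph{cost} of a coupling $\pi$ of $\mu$ and $\nu$ is the $\pi$-essential supremum of $\norm{x-y}$, and $\W(\mu,\nu)$ is the least possible cost. For $\omega>0$ and $S\subset[N]:=\{1,\dots,N\}$ write
\[
D_i:=\{x\mid\norm{x-y_i}\leq\omega\},\qquad D_S:=\bigcup_{i\in S}D_i,\qquad \nu(S):=\sum_{i\in S}\nu_i .
\]
Bansil and Kitagawa \cite{BK} group the points $x$ according to the set of balls $D_i$ that contain them. These groups are the left vertices of a weighted bipartite graph $G_\omega$, and their main theorem says that a coupling of cost at most $\omega$ exists exactly when $G_\omega$ has a perfect matching. By the max-flow min-cut theorem, the largest mass of a matching in $G_\omega$ is
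\begin{equation}\label{eqn: V}
V(\omega):=\min_{S\subset[N]}\big(\mu(D_S)+1-\nu(S)\big).
\end{equation}
Thus $\W(\mu,\nu)\leq\omega$ if and only if $V(\omega)=1$.

The algorithm of \cite{BK} examines all $2^N$ sets $S$. For the norms considered here, only $O(N^d)$ left vertices of $G_\omega$ have positive weight. This bound is attained, so any method that first constructs $G_\omega$ needs time of order $N^d$. We show that the construction can be avoided. We work in one of two settings, each with its own exponent $\gamma$:
\begin{itemize}
\item[(P)] $d=2$, the unit ball of $\norm{\cdot}$ is a polygon, and $\gamma:=1$;
\item[(M)] $d\geq3$, $\norm{\cdot}$ is the maximum norm, and $\gamma:=(d+1)/2$.
\end{itemize}
Setting (P) includes all the numerical examples of \cite{BK}. Implicit constants, including those in $o(1)$ terms, depend only on $d$ and the norm.

\subsection{Main results}
Write $\norm{v}=\max_{\ell\in\cL}\ell(v)$, where $\cL=-\cL$ contains one linear functional for each facet of the unit ball, and put $k:=|\cL|$. We begin with the objects that the algorithm manipulates.

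\begin{defin}
A \emph{cut} is a halfspace $\{\ell\leq a\}$ with $\ell\in\cL$, and $a$ is its \emph{threshold}. A \emph{cell} is a nonempty intersection of finitely many cuts and complements of cuts.
\end{defin}

A cell is described by at most $2k$ inequalities. We access $\mu$ only by asking for the masses of cells. One \emph{step} is such a query, or an arithmetic operation, comparison or rounding of real numbers.

\begin{defin}
Let $\cP$ be a finite family of disjoint cells. A \emph{valid matching} of $\cP$ is a map $M:\cP\times[N]\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item If $M(P,i)>0$, then $P\subset D_i$.
\item $\sum_iM(P,i)\leq\mu(P)$ for each $P$, and $\sum_PM(P,i)\leq\nu_i$ for each $i$.
\end{enumerate}
The \emph{entries} of $M$ are the pairs $(P,i)$ with $M(P,i)>0$, and its \emph{mass} is $|M|:=\sum_{P,i}M(P,i)$.
\end{defin}

\begin{rmk}
Summing $M(P,i)\,\mu(P)^{-1}\mu|_P\otimes\delta_{y_i}$ over the entries of $M$ gives a measure whose marginals are at most $\mu$ and $\nu$, and which moves no mass farther than $\omega$. If $|M|=1$, it is a transport plan of cost at most $\omega$.
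\end{rmk}

Our main result is the following.

\begin{thm}\label{thm: main}
Assume \textup{(P)} or \textup{(M)}, and let $\mu$ be any Borel probability measure. Given $\nu$, $\omega>0$ and $\delta\in(0,\frac12)$, a deterministic algorithm that takes
\[
N^{\gamma+o(1)}\log^{O(1)}(1/\delta)
\]
steps finds a family $\cP$ of disjoint cells and a valid matching $M$ of $\cP$ with $|M|\geq V(\omega)-\delta$. The numbers of cells and of entries are at most $N^{\gamma+o(1)}$, independently of $\delta$.
\end{thm}

No regularity of $\mu$ is assumed. In particular the weights of $G_\omega$ may be unrelated numbers, and the algorithm makes far too few queries to determine them. Bisection in $\omega$ gives the next corollary.

\begin{cor}\label{cor: main}
Assume \textup{(P)} or \textup{(M)}.
\begin{enumerate}
\item Suppose that $\operatorname{spt}\mu$ is connected and that $\operatorname{spt}\mu\cup\operatorname{spt}\nu$ has diameter at most $R$. Let $0<\epsilon<R/2$. Let $\delta\in(0,\frac12)$ be smaller than every $\nu_i$, and smaller than the $\mu$-mass of every open ball of radius $\epsilon/2$ centered in $\operatorname{spt}\mu$. Then $\W(\mu,\nu)$ can be computed to within $\epsilon$ in $N^{\gamma+o(1)}\log^{O(1)}(1/\delta)\log(R/\epsilon)$ steps.
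\item Suppose that $\mu$ is Lebesgue measure on $[0,1]^d$ and that the functionals in $\cL$ are rational. Let $y_i\in2^{-b}\mathbb Z^d\cap[-2^b,2^b]^d$, and let the $\nu_i$ be given with a common denominator at most $2^b$. In $N^{\gamma+o(1)}b^{O(1)}$ steps one can find the least multiple $\omega$ of $2^{-b}$ with $\omega\geq\W(\mu,\nu)$, together with a map $T$ of cost at most $\omega$ that satisfies $T_\#\mu=\nu$ exactly. The map is constant on each of $N^{\gamma+o(1)}$ convex polytopes.
\end{enumerate}
\end{cor}

Both results are proved in Section \ref{sec: main}. The algorithm keeps a coarse family of cells in place of the vertices of $G_\omega$. A simple refinement of this family closes a fixed fraction of the gap to $V(\omega)$, but it multiplies the number of cells, so it cannot be repeated as it stands. The key step is Proposition \ref{prop: compression}, which undoes this growth without losing any mass. It exchanges mass around cycles on a coarse grid until no cycle is left. This produces an ordering of the targets, and the ordering shows that in each region only a few targets still need a finer grid.

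In Section \ref{sec: opt bounds} we examine how far these results can be improved. For the maximum norm, an optimal map can need $\Omega(N^{\lceil d/2\rceil})$ convex pieces, so Corollary \ref{cor: main}(2) is optimal up to a factor $N^{o(1)}$ for $d=2$ and for all odd $d$. For every non-polygonal norm on the plane, an optimal map can need $\Omega(N^2)$ pieces. Hence the polygonal norms are the only planar norms for which explicit optimal maps can always be produced in subquadratic time. Section \ref{sec: algorithm} summarizes the algorithm and states what remains open.

\subsection{Literature review}
For the theory of the $\W$ problem we refer to \cite{CDJ}. When both measures are discrete it is the bottleneck matching problem. Geometric algorithms for it are given in \cite{EIK,CCCK}, and general solvers in \cite{Scetbon,ALV}. The closest work to ours is that of Cabello, Cheng, Cheong and Knauer \cite{CCCK}, who combine range trees with the maximum flow algorithm of \cite{CKL} to match points to boxes in almost linear time. Applying their method to one point from each vertex of $G_\omega$ gives Theorem \ref{thm: main} with the exponent $d$ in place of $\gamma$. We know of no better earlier bound with polylogarithmic dependence on the accuracy, even for Lebesgue measure on a square. Replacing $\mu$ by a grid or by a random sample leads to polynomial dependence on the accuracy; a sampling method for the related quantile problem is analyzed in \cite{ZR}.

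For the quadratic cost, an optimal map to a discrete target is described by a power diagram with $N$ weights \cite{AHA}, which can be found by Newton's method \cite{KMT}. Our argument uses no such parametrization.

Several of our tools are standard. Lemma \ref{lem: flow} is the reduction of \cite{CCCK}, combined with the deterministic flow algorithm of \cite{vdB}. Case (M) of Lemma \ref{lem: charts} is the partition of Overmars and Yap \cite{OY}. The recursion in Proposition \ref{prop: compression} follows the pattern of divide and conquer with $\varepsilon$-nets and shallow cuttings \cite{HW,CS,Mat}. What is new there is the use of cycle cancellation to bring an arbitrary transport plan into a form to which this pattern applies. Finally, Proposition \ref{prop: cubes} uses a product construction of the kind familiar from unions of cubes \cite{BSTY}.

\section{Proofs of main results}\label{sec: main}
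Until the proof of Corollary \ref{cor: main}, $\omega>0$ is fixed. For a finite family $\cP$ of disjoint cells, put
\[
F_\cP(S):=\sum\{\mu(P)\mid P\in\cP,\ P\subset D_i\text{ for some }i\in S\}.
\]
By the max-flow min-cut theorem, the largest mass of a valid matching of $\cP$ is
\begin{equation}\label{eqn: VP}
V(\cP):=\min_{S\subset[N]}\big(F_\cP(S)+1-\nu(S)\big)\leq V(\omega).
\end{equation}

We first describe the local shape of the balls. In case (M), a \emph{corner} is a cut. In case (P), a \emph{corner} is either a cut, or the intersection $H\cap H'$ of two cuts whose functionals belong to adjacent edges of the unit ball. In the latter case the point $\partial H\cap\partial H'$ is its \emph{apex}.

\begin{lem}\label{lem: corners}
Let $Q$ be a bounded cell. In \textup{(1)} and \textup{(2)}, let $K=H\cap H'$ be a corner formed by two cuts.
\begin{enumerate}
\item If $Q$ meets both $H$ and $H'$, then $Q$ meets $K$.
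\item If $Q$ does not contain the apex of $K$, then $Q\cap K$ is one of $\emptyset$, $Q\cap H$, $Q\cap H'$.
\item Given corners $K_1,\dots,K_s$, one can partition $Q$ into $O(s+1)$ cells, on each of which $\min\{j\mid x\in K_j\}\in[s]\cup\{\infty\}$ is constant. The partition uses only the cuts that define $Q$ and the $K_j$, and can be found in time polynomial in $s$.
\end{enumerate}
\end{lem}

\begin{proof}
Use the functionals $\ell,\ell'$ of $H,H'$ as coordinates. They are adjacent and $\cL=-\cL$, so every member of $\cL$ has the form
\begin{equation}\label{eqn: signs}
\alpha\ell+\beta\ell',\qquad\alpha\beta\leq0.
\end{equation}
The values of such a functional at the coordinatewise minimum $p\wedge q$ and maximum $p\vee q$ lie between its values at $p$ and $q$. Hence cells are closed under $\wedge$ and $\vee$. If $p\in Q\cap H$ and $q\in Q\cap H'$, then $p\wedge q\in Q\cap K$, which proves (1).

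If $Q\cap K$ is none of the sets listed in (2), then $Q$ contains a point of $K$, a point $p\in H\setminus H'$ and a point $q\in H'\setminus H$. It also contains $p\vee q\notin H\cup H'$. A convex set that meets all four quadrants at the apex contains the apex, which proves (2).

In case (M), the nonempty level sets of the function in (3) are already cells. Consider case (P). Increase the thresholds of the finitely many cuts involved by small generic amounts. Every pattern of membership in the original cuts that is realized by a point is then realized by an open face of the new arrangement of lines. It therefore suffices to partition the perturbed $Q$ into convex polygons along the perturbed lines, ignoring boundaries. Restoring the original cuts and their complements in the description of each polygon gives the required partition.

By \eqref{eqn: signs}, a corner meets a line parallel to an edge of the unit ball in a half-line, the whole line, or the empty set. So the part of a side of $K_j$ that lies in $Q\setminus(K_1\cup\dots\cup K_{j-1})$ is empty or a single segment. There are at most $2s$ such segments, no two of them cross, and the function in (3) changes only across them. Prolong the segments one at a time, at both ends, as far as possible without leaving $Q$ or crossing another segment in its current state. Afterwards every endpoint inside $Q$ lies in the relative interior of another segment. The resulting faces are therefore convex, and by Euler's formula there are $O(s+1)$ of them.
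\end{proof}

\begin{lem}\label{lem: charts}
In $O(N^\gamma\log N)$ steps one can find disjoint bounded cells, called \emph{charts}, that cover $D_{[N]}$ and have the following property. Let $I_\Delta$ be the set of $i$ such that $D_i$ meets the chart $\Delta$ without containing it. Then
\[
\sum_\Delta(1+|I_\Delta|)=O(N^\gamma),
\]
and for $i\in I_\Delta$ we have $D_i\cap\Delta=K_i\cap\Delta$, where $K_i$ is a corner formed by cuts $\{\ell\leq\ell(y_i)+\omega\}$. The sets $I_\Delta$ and the corners are found as well.
\end{lem}

\begin{proof}
In case (P), compactness gives $c>0$ such that for every $v$ in the unit ball, $\{\ell\in\cL\mid\ell(v)>1-c\}$ is contained in a pair of adjacent functionals. Take a grid of half-open parallelograms defined by two independent members of $\cL$, with thresholds in $(\omega/C)\mathbb Z$. Choose the integer $C$ so that the parallelograms have diameter at most $c\omega$. The charts are the parallelograms that meet some ball, and each ball meets $O(1)$ of them.

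In case (M), start from a grid of half-open cubes of side $\omega$. Fix a cube that meets $n\geq1$ balls. On this cube each of these balls agrees with an intersection of its own cuts, at most one for each coordinate. Say that a cut \emph{splits} a box if both the cut and its complement meet the box. For $a=0,\dots,d$ we construct a partition of the cube into $O(n^{a/2})$ boxes, each with a list of $O(\sqrt n)$ balls, such that the following holds. Among the cuts of a ball in the first $a$ coordinates, at most one splits the box, and none does if the ball is not on the list.

For $a=0$ take the cube itself and the empty list. To pass from $a$ to $a+1$, sort the cuts in coordinate $a+1$ by threshold, separately for the two orientations. Divide each box by every $\lceil\sqrt n\,\rceil$-th cut in each order, and also by the cuts in coordinate $a+1$ of the balls on its list. This gives $O(\sqrt n)$ new boxes. Each is split by $O(\sqrt n)$ cuts in coordinate $a+1$, none of which belongs to a ball on the old list. Add the balls of these cuts to the list.

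The boxes for $a=d$ are the charts. They contribute $O(n^{(d+1)/2})$ to the sum, and the numbers $n$ add up to $O(N)$ over all cubes.
\end{proof}

From now on, a \emph{subdivision} is a family of cells obtained by partitioning every chart. The next two lemmas show how to solve the matching problem on a subdivision and how to improve the subdivision. We use the standard fact that a range tree on $N$ points of $\R^k$ has canonical subsets of total size $N\log^{O(1)}N$, and expresses the points in any box as a union of $\log^{O(1)}N$ canonical subsets \cite[Chapter 5]{dB}.

\begin{lem}\label{lem: flow}
Given a subdivision $\cP$ and $\eta\in(0,\frac12)$, one can find a valid matching $M$ of $\cP$ with $|M|\geq V(\cP)-\eta$ in $(|\cP|+N)^{1+o(1)}\log(1/\eta)$ steps. It has $(|\cP|+N)\log^{O(1)}N$ entries. If all $\mu(P)$ and $\nu_i$ are integer multiples of $\eta$, one can achieve $|M|=V(\cP)$.
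\end{lem}

\begin{proof}
We have $P\subset D_i$ if and only if $\ell(y_i)\geq\sup_P\ell-\omega$ for all $\ell\in\cL$. This is a box condition on the point $(\ell(y_i))_{\ell\in\cL}\in\R^k$. Build a range tree on these points, and form a network with the following arcs:
\begin{itemize}
\item from a source to each $P$, with capacity $\mu(P)$;
\item from $P$ to each of its canonical subsets, with capacity $1$;
\item from each canonical subset to each of its members, with capacity $1$;
\item from each $i$ to a sink, with capacity $\nu_i$.
\end{itemize}
Its maximum flow has value $V(\cP)$. Rounding the capacities $\mu(P)$ and $\nu_i$ down to multiples of $1/U$, where $U=\lceil(|\cP|+N)/\eta\rceil$, loses at most $\eta$. In the last case of the lemma we instead measure these capacities in units of $\eta$, without loss.

By \cite[Theorem 1.1]{vdB}, an exact maximum flow in a network with $m$ arcs and integer capacities at most $U$ can be computed deterministically in time $m^{1+o(1)}\log U$. Pairing incoming with outgoing flow greedily at each canonical subset gives a matching with no more entries than there are arcs.
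\end{proof}

\begin{lem}\label{lem: refinement}
Put $\theta:=1/(2k)$. Given a subdivision $\cP$ and $\eta\in(0,\frac12)$, one can find a subdivision $\cP'$ with
\[
V(\cP')\geq(1-\theta)V(\cP)+\theta V(\omega)-\eta.
\]
Both $|\cP'|$ and the number of steps are at most $(|\cP|+N)\log^{O(1)}\big((|\cP|+N)/\eta\big)$.
\end{lem}

\begin{proof}
We first refine $\cP$ to a subdivision $\cP_1$ with the following property:
\begin{equation}\label{eqn: caps}
P\cap D_i\text{ is }\emptyset,\ P,\text{ or }P\cap\{\ell\leq\ell(y_i)+\omega\}\text{ for some }\ell\in\cL,
\end{equation}
for all $P\in\cP_1$ and $i\in[N]$. In case (M), take $\cP_1=\cP$. In case (P), make one pass for each pair $\ell,\ell'$ of adjacent functionals. In this pass, for each $i$, find the cell (if any) that contains the corresponding vertex of $D_i$, and divide it by $\{\ell\leq\ell(y_i)+\omega\}$. The vertices are located with a range tree. All cuts in one pass are parallel, so the pass adds at most $N$ cells. After all passes, \eqref{eqn: caps} holds by Lemmas \ref{lem: corners}(2) and \ref{lem: charts}.

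Let $J:=\lceil\log_2(|\cP_1|/\eta)\rceil$. For each $P\in\cP_1$, $\ell\in\cL$ and $0\leq j\leq J$, use binary search to find the least $a\in\{\ell(y_i)+\omega\mid i\in[N]\}$, if there is one, such that
\[
\mu(P\cap\{\ell\leq a\})\geq2^{-j}.
\]
Divide $P$ by the cuts found for it. This produces $O(J^d)$ cells in $P$ and defines $\cP'$.

Fix $S\subset[N]$. If $P\in\cP_1$ lies in some $D_i$ with $i\in S$, it contributes $\mu(P)$ to each of $F_{\cP_1}(S)$, $F_{\cP'}(S)$ and $\mu(D_S)$. Otherwise it contributes nothing to $F_{\cP_1}(S)$. In that case \eqref{eqn: caps} shows that $P\cap D_S$ is a union of at most $k$ sets $P\cap D_i$ with $i\in S$, because cuts with the same functional are nested. The largest mass $m$ of such a set is at least $\mu(P\cap D_S)/k$. If $m\geq2^{-J}$, choose $j\leq J$ with $m/2<2^{-j}\leq m$. The cut found for this $j$ and the relevant functional bounds a subset of $P\cap D_i$ which is a union of cells of $\cP'$ and has mass at least $m/2$. So, whatever the value of $m$, the cells in $P$ contribute at least $\theta\mu(P\cap D_S)-2^{-J}$ to $F_{\cP'}(S)$. Summing over $P$ and using $F_{\cP_1}\geq F_\cP$, we obtain
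\[
F_{\cP'}(S)\geq(1-\theta)F_\cP(S)+\theta\mu(D_S)-\eta .
\]
The claim follows from \eqref{eqn: V} and \eqref{eqn: VP}.
\end{proof}

We now come to the compression step. The bound on the size of its output does not depend on the size of its input.

\begin{prop}\label{prop: compression}
Given a subdivision $\cP$ and a valid matching $M$ of $\cP$ with $E$ entries, one can find in $(N^\gamma+E)N^{o(1)}$ steps a subdivision $\cQ$ with $|\cQ|\leq N^{\gamma+o(1)}$ which admits a valid matching $M'$ such that
\[
\sum_{Q\in\cQ}M'(Q,i)=\sum_{P\in\cP}M(P,i)\qquad\text{for all }i\in[N].
\]
In particular $V(\cQ)\geq|M|$.
\end{prop}

\begin{proof}
We treat each chart $\Delta$ separately, preserving the mass that every target receives from $\Delta$. Set aside the entries $(P,i)$ with $\Delta\subset D_i$. Once the other entries have been rearranged, this mass can be placed in whatever capacity remains in $\Delta$.

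Let $n:=|I_\Delta|$. For $i\in I_\Delta$ let $m_i$ be the number of entries $(P,i)$ with $P\subset\Delta$, and let $m:=\sum_{i\in I_\Delta}m_i$. If $m=0$, keep $\Delta$ as a single cell. Otherwise give $i$ the weight
\[
w(i):=1+nm_i/m,\qquad\text{so that }w(I_\Delta)=2n.
\]
We will produce $nN^{o(1)}$ cells in $(n+m)N^{o(1)}$ steps, which suffices by Lemma \ref{lem: charts}. Fix
\[
r:=\big\lceil2^{\sqrt{\log_2N}}\big\rceil+(k+1)^2.
\]

\emph{The recursion.} A call receives a cell $Q\subset\Delta$, a finite set $\cG$ of cuts, a set $I\subset I_\Delta$, and a \emph{load} $\rho$. The cells into which $\cG$ divides $Q$ are called \emph{tiles}. The load consists of numbers $\rho(P,T,i)\geq0$, one for each tile $T$ and each entry $(P,i)$ of $M$ with $P\subset\Delta$ and $i\in I$, such that
\begin{equation}\label{eqn: load}
\sum_i\rho(P,T,i)\leq\mu(P\cap T)\qquad\text{for all }P,T.
\end{equation}
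The call returns a partition of $Q$ into cells with the following property.
\begin{itemize}
\item[$(*)$] The partition refines the tiles, and it admits a valid matching that has the same total as $\rho$ at every target and in every tile.
\end{itemize}
The first call has $Q=\Delta$, $\cG=\emptyset$, $I=I_\Delta$ and $\rho(P,\Delta,i)=M(P,i)$. A call with $I=\emptyset$ returns its tiles. Any other call proceeds as follows.

\emph{Step 1: rounding the corners.} For each $\ell\in\cL$, consider the thresholds of the cuts with functional $\ell$ that occur in the corners $K_i$, $i\in I$, and give each the weight of its corner. Select at most $r$ of them so that every \emph{gap}, meaning a component of the complement in $\R$ of the selected values, holds weight at most $w(I)/r$. Add the selected cuts to $\cG$. Distribute the load of each old tile among its new tiles so that \eqref{eqn: load} still holds. This can be done greedily for each $P$, by the additivity of $\mu$. From here on, tiles means the new tiles.

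Let $K_i^-\subset K_i$ be obtained by lowering each threshold of $K_i$ to the nearest selected value for the same functional that does not exceed it. If there is no such value, the cut is replaced by $\emptyset$. Then $K_i^-$ is empty or a corner, and $Q\cap K_i^-$ is a union of tiles.

\emph{Step 2: cancelling cycles.} Form a directed graph on the tiles. Each positive number $\rho(P,T,i)$ gives an arc from $T$ to every tile $T'\subset K_i^-$, and loops are allowed. We also keep numbers $\sigma(T,i)$, initially zero.

Suppose that $T_1\to\dots\to T_s\to T_{s+1}=T_1$ is a simple cycle whose arcs come from the numbers $\rho(P_a,T_a,i_a)$. Let $\lambda$ be the least of these numbers. For each $a$, subtract $\lambda$ from $\rho(P_a,T_a,i_a)$ and add $\lambda$ to $\sigma(T_{a+1},i_a)$. The combined total of $\rho$ and $\sigma$ is unchanged at every target and in every tile. Moreover \eqref{eqn: load} is preserved, and
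\begin{equation}\label{eqn: sigma}
\sigma(T,i)>0\quad\Longrightarrow\quad T\subset D_i .
\end{equation}
Each such operation turns a positive value of $\rho$ into zero, so we may repeat it until the graph has no cycle.

Number the tiles by distinct integers $t(T)\geq1$ that decrease along arcs. Put $t_i:=\max\{t(T)\mid T\subset K_i^-\}$, with $t_i:=0$ if there is no such tile. Then
\begin{equation}\label{eqn: order}
\rho(P,T,i)>0\ \text{ and }\ T\subset K_j^-\quad\Longrightarrow\quad t_i<t(T)\leq t_j .
\end{equation}

\emph{Step 3: dividing the cell.} Let $Q'$ be a cell obtained by intersecting $Q$ with cuts from $\cG$ and their complements, and let $\tau\in\{t_j\mid j\in I\}\cup\{\infty\}$. Define
\[
A(Q',\tau):=\{i\in I\mid t_i<\tau,\ K_i^-\cap Q'\neq\emptyset\}.
\]
There are at most $(|\cG|+2)^{O(1)}$ such sets. Choose $Z\subset I$ meeting all of them that have weight greater than $w(I)/r$. By averaging, some element of $I$ lies in at least a fraction $1/r$ of those not yet met. The greedy choice therefore gives $|Z|=O(r\log(|\cG|+2))$.

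Apply Lemma \ref{lem: corners}(3) to $Q$ and the nonempty corners $K_j^-$, $j\in Z$, listed by increasing $t_j$. Each resulting cell $Q'$ is a union of tiles. Make a recursive call on $Q'$ with the enlarged set $\cG$, the restriction of $\rho$ to the tiles in $Q'$, and the set $I'$ of targets that still have positive load in $Q'$. Return the union of the partitions obtained.

\emph{Correctness.} By induction, the recursive calls together admit a matching with the same totals as the final $\rho$, at every target and in every tile. By \eqref{eqn: load} at the start of Step 2, the combined total of $\rho$ and $\sigma$ in a tile $T$ is at most $\mu(T)$. Thus the returned cells inside $T$ have unused capacity at least $\sum_i\sigma(T,i)$. By \eqref{eqn: sigma}, the masses $\sigma(T,i)$ may be placed in this capacity arbitrarily. This restores the original totals at every target and in every new tile, hence also in every old tile. So $(*)$ holds.

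\emph{The weight of a recursive call.} We claim that
\begin{equation}\label{eqn: shrink}
w(I')\leq(k+1)\,w(I)/r .
\end{equation}
Let $\tau$ be the least $t_j$ such that $j\in Z$ and $Q'\subset K_j^-$, with $\tau:=\infty$ if there is no such $j$. By Lemma \ref{lem: corners}(3), $Q'$ is disjoint from $K_j^-$ for all $j\in Z$ with $t_j<\tau$. Hence $A(Q',\tau)$ is disjoint from $Z$, and so has weight at most $w(I)/r$.

By \eqref{eqn: order}, every $i\in I'$ satisfies $t_i<\tau$. So if $i\in I'\setminus A(Q',\tau)$, then $K_i^-$ misses $Q'$. On the other hand $K_i$ meets $Q'$, since $\rho(P,T,i)>0$ implies $P\cap T\neq\emptyset$ and $P\subset K_i$. By Lemma \ref{lem: corners}(1), some cut $\{\ell\leq a\}$ of $K_i$ meets $Q'$ while its lowered version does not. The threshold $a$ must then lie in the gap just below the least selected value $a'$ for which $\{\ell\leq a'\}$ meets $Q'$, or in the last gap if there is no such $a'$. This gap depends only on $Q'$ and $\ell$. Summing over $\ell\in\cL$ gives $w(I'\setminus A(Q',\tau))\leq kw(I)/r$, which proves \eqref{eqn: shrink}.

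\emph{Size and running time.} All weights are at least $1$, and $r/(k+1)\geq\sqrt r$. So \eqref{eqn: shrink} bounds the depth of the recursion by $h=O(\sqrt{\log N})$. Each level adds at most $kr$ cuts to $\cG$. Every call therefore has $|\cG|\leq krh=r^{O(1)}$, has $r^{O(1)}$ tiles, and makes $O(r\log r)$ recursive calls. By \eqref{eqn: shrink}, the total weight grows by a factor $O(\log r)$ from one level to the next. Hence
\[
\sum_{\text{calls}}w(I)\leq2n(h+1)\,\big(O(\log r)\big)^h=nN^{o(1)} .
\]
This bounds the number of calls with $I\neq\emptyset$. Since $r^{O(1)}=N^{o(1)}$, the number of all calls and the number of returned cells are also at most $nN^{o(1)}$.

In one call, $\rho$ has $r^{O(1)}\sum_{i\in I}m_i$ values. If we keep, for each arc, the list of values that give rise to it, then each cancellation takes $r^{O(1)}$ steps. The work of a call with $I\neq\emptyset$, apart from its recursive calls, is thus at most
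\[
r^{O(1)}\sum_{i\in I}(1+m_i)\leq r^{O(1)}(1+m/n)\,w(I).
\]
Summing over all calls gives $(n+m)N^{o(1)}$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\eta:=\theta\delta/8$, and let $\cP_0$ be the family of charts. Given $\cP_s$, refine it by Lemma \ref{lem: refinement}, find a matching of the refinement by Lemma \ref{lem: flow}, and let $\cP_{s+1}$ be the subdivision that Proposition \ref{prop: compression} produces from this matching. Then
\[
V(\omega)-V(\cP_{s+1})\leq(1-\theta)\big(V(\omega)-V(\cP_s)\big)+2\eta .
\]
Hence $V(\omega)-V(\cP_s)\leq(1-\theta)^s+\delta/4$, which is at most $\delta/2$ for $s=\lceil\theta^{-1}\ln(4/\delta)\rceil$. One more application of Lemma \ref{lem: flow}, to this $\cP_s$, gives the matching $M$.

Every $\cP_s$ has at most $N^{\gamma+o(1)}$ cells. This gives the stated bounds on the output, and shows that each of the $O(\log(1/\delta))$ rounds takes $N^{\gamma+o(1)}\log^{O(1)}(1/\delta)$ steps.
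\end{proof}

\begin{rmk}\label{rmk: thresholds}
Every cut used to form a cell has a threshold of the form $\ell(y_i)+\omega$ or $j\omega/C$, where $j\in\mathbb Z$ and the integer $C$ depends only on the norm.
\end{rmk}

\begin{proof}[Proof of Corollary \ref{cor: main}]
(1) Run the algorithm at some $\omega$. If $|M|<1-\delta$, then $V(\omega)<1$ and so $\W(\mu,\nu)>\omega$. We claim that otherwise $\W(\mu,\nu)\leq\omega+\epsilon$. Bisection of $[0,R]$ down to length $\epsilon$ then proves (1).

Suppose $|M|\geq1-\delta$, and let $S\neq\emptyset$. By \eqref{eqn: V} we have $\mu(D_S)\geq\nu(S)-\delta>0$, so $D_S$ meets $\operatorname{spt}\mu$. Let $D_S'$ be the union of the same balls with radius $\omega+\epsilon$. If $\operatorname{spt}\mu\subset D_S'$, then $\mu(D_S')=1$. If not, connectedness gives a point of $\operatorname{spt}\mu$ at distance exactly $\omega+\epsilon/2$ from $\{y_i\mid i\in S\}$. The open ball of radius $\epsilon/2$ about this point lies in $D_S'\setminus D_S$ and has mass at least $\delta$. In both cases $\mu(D_S')\geq\nu(S)$, and hence $V(\omega+\epsilon)=1$.

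(2) Let $\omega$ be a positive multiple of $2^{-b}$. By Remark \ref{rmk: thresholds}, every polytope cut from $[0,1]^d$ by the cuts we use has its vertices in $(C'2^b)^{-1}\mathbb Z^d$, for an integer $C'$ depending only on the norm. So there is an integer $U=2^{O(b)}$ such that all $\nu_i$, all $\mu(D_S)$ and the masses of all cells used are multiples of $1/U$. The same then holds for $V(\cP)$ and $V(\omega)$. With $\delta=1/(3U)$, Theorem \ref{thm: main} therefore gives $V(\cP)=V(\omega)$, and Lemma \ref{lem: flow} gives a matching of exactly this mass.

Bisection finds the least such $\omega$ with $V(\omega)=1$ in $O(b)$ runs. For this $\omega$ the matching uses the full mass of every cell. Divide each $P\cap[0,1]^d$ into parts of volumes $M(P,i)$ and send them to the points $y_i$. In case (M) this is done by slicing a box. In case (P) it is done by triangulating a polygon and cutting each triangle through one of its vertices. The number of convex pieces is bounded by a constant times the number of cells and entries.
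\end{proof}

\section{Optimality Bounds}\label{sec: opt bounds}
In this section we give lower bounds that complement Theorem \ref{thm: main}. All of them use the following way of prescribing the optimal plan. The norm is now arbitrary, and $\omega=1$.

\begin{lem}\label{lem: rigid}
Let $\mu$ be the uniform probability measure on a cube $X$. Let $D_1,\dots,D_N$ be closed unit balls with centers $y_i$ that cover $X$, and suppose $\partial D_1$ meets the interior of $X$. Put
\[
R_i:=(X\cap D_i)\setminus(D_1\cup\dots\cup D_{i-1}),\qquad\nu:=\sum_i\mu(R_i)\,\delta_{y_i}.
\]
Then $\W(\mu,\nu)=1$, and the only optimal plan is the one that sends each $R_i$ to $y_i$.
\end{lem}

\begin{proof}
Under a plan of cost at most $1$, the targets $y_1,\dots,y_j$ receive mass only from $D_1\cup\dots\cup D_j$. Their total mass equals the mass of this union, so they receive all of it. Since this holds for every $j$, the plan sends $R_i$ to $y_i$. The cost of this plan is exactly $1$ by the assumption on $\partial D_1$.
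\end{proof}

\begin{prop}\label{prop: cubes}
Let $d\geq2$, let $\norm{\cdot}$ be the maximum norm, and let $\mu$ be Lebesgue measure on $X=[0,1]^d$. For all large $N$ there is a measure $\nu$ with at most $N$ atoms such that every partition of $X$ into convex sets, on each of which an optimal map is almost everywhere constant, has $\Omega(N^{\lceil d/2\rceil})$ members.
\end{prop}

\begin{proof}
Let $n$ be the largest power of $2$ with $dn\leq N$. We apply Lemma \ref{lem: rigid} to the following balls. First come balls whose intersections with $X$ are given by
\[
x_{2a-1}\leq j/n,\quad x_{2a}\leq1-j/n,\qquad\text{for }1\leq a\leq\lfloor d/2\rfloor,\ 1\leq j<n.
\]
Call these the early balls. If $d$ is even, they are followed by one ball containing $X$. If $d$ is odd, they are followed by balls whose intersections with $X$ are $\{x_d\leq j/n\}$, for $j=1,\dots,n$ in this order.

For $0\leq j<n$ let $Z_j:=(\frac jn,1-\frac{j+1}n)+(0,\frac1{5n})^2$. A \emph{test box} is a product of $\lfloor d/2\rfloor$ squares $Z_j$ and, if $d$ is odd, one interval $(\frac{j-1}n,\frac jn)$. There are $n^{\lceil d/2\rceil}$ test boxes, and none of them meets an early ball. It suffices to show that a member $Q$ of the partition cannot meet two test boxes in positive measure.

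Test boxes with different intervals are sent to different targets. So suppose the two boxes have factors $Z_j$ and $Z_{j'}$, with $j<j'$, in the $a$-th pair of coordinates. Choose an interior point of $Q$ in each box. On the segment joining them we have $x_{2a-1}+x_{2a}<1-\frac3{5n}$, and at some point of the segment $x_{2a-1}=(j+\frac12)/n$. At this point $x_{2a}<1-\frac{j+1}n$, so it is interior to an early ball. Hence a nonempty open subset of $Q$ is sent to centers of early balls, which is a contradiction.
\end{proof}

The data in this example satisfy the assumptions of Corollary \ref{cor: main}(2) with $b=O(\log N)$, and the map produced there is optimal. So for odd $d$ neither the number of pieces nor the running time in that statement can be improved by a power of $N$.

\begin{prop}\label{prop: round}
Let $\norm{\cdot}$ be a norm on $\R^2$ whose unit ball $B$ is not a polygon. There is a square $X$, with uniform measure $\mu$, for which the following holds. For all large $N$ there is a measure $\nu$ with at most $N$ atoms such that every family of connected open sets that covers almost all of $X$, and on each of which an optimal map is almost everywhere constant, has $\Omega(N^2)$ members.
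\end{prop}

\begin{proof}
Here the open sets are understood to be subsets of $X$. The extreme points of $B$ accumulate at some $e\in\partial B$. Choose linear coordinates $(s,z)$ with $e=(0,1)$. For $s$ near $0$, the ball $B$ is given by $g(s)\leq z\leq h(s)$, where $g,h$ are continuous and $h-g>1$. Let $X$ be a small square centered at $e$ and contained in the interior of $B+e$.

Let $n:=\lfloor N/2\rfloor-1$. Choose extreme points $e_j=(s_j,h(s_j))$ with $s_1<\dots<s_n$, so close to $e$ that the arc through them lies in the interior of $X$. Choose $s_j'\in(s_j,s_{j+1})$ for $j<n$. For small $\eta>0$ put
\[
O_j:=B+2e_j-(0,\eta),\qquad B_i:=B+(0,i\eta/n).
\]
Apply Lemma \ref{lem: rigid} to the list $O_1,\dots,O_n,B_0,\dots,B_n,B+e$. For $1\leq i\leq n$, the region $R$ sent to the center of $B_i$ lies in $\{h(s)<z\leq h(s)+\eta\}$.

For $\eta<\frac12$, the segment $\{s_j\}\times[h(s_j),h(s_j)+\eta]$ lies in the interior of $O_j$. So $R$ misses an open vertical strip around each line $s=s_j$. On the other hand, $B\cap(B+2e_l)=\{e_l\}$ because $e_l$ is extreme. Hence, for small $\eta$, no $O_l$ meets the segments $\{s_j'\}\times[h(s_j'),h(s_j')+\eta]$. It follows that $R$ contains a neighborhood of each point
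\[
\big(s_j',\,h(s_j')+(i-\tfrac12)\eta/n\big),\qquad1\leq j<n,
\]
and we take this neighborhood within $s_j<s<s_{j+1}$. Any two of these $n(n-1)$ neighborhoods are either sent to different targets or separated by one of the strips. So no member of the family meets two of them.
\end{proof}

For the Euclidean norm, the same example shows that the obstruction is not only the size of the output.

\begin{prop}\label{prop: queries}
Let $\norm{\cdot}$ be the Euclidean norm on $\R^2$ and fix $C\geq1$. Consider a deterministic algorithm that accesses $\mu$ only through the masses of Boolean combinations of at most $C$ sets, each a halfplane or one of the balls $D_i$. Suppose that it determines $V(1)$ to within $N^{-32}$ for every $\mu$ and every $\nu$ with at most $N$ atoms. Then it makes $\Omega(N^2/C^2)$ queries on some input.
\end{prop}

\begin{proof}
Use the example of Proposition \ref{prop: round} in orthonormal coordinates, with the $e_j$ equally spaced on a fixed short arc and $\eta=n^{-6}$. For $1\leq i,j\leq n$, the centers of $B_i$ and $O_j$ are at distance $2-\Theta(\eta)$. Their boundary circles therefore cross, at an angle of order $n^{-3}$, at a point $v_{ij}$ within $O(n^{-3})$ of $e_j$. The point $v_{ij}$ is at distance $\Omega(n^{-7})$ from all the other boundary circles.

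Let $Z_{ij}$ be the disk of radius $cn^{-14}$ about $v_{ij}$, where $c$ is a small constant. Three points of a unit circle at mutual distances at least $u$ lie in no strip of width less than $u^2/2$. Applying this to the $e_j$, and then to the points $v_{ij}\in\partial O_j$, shows that a line meets at most four of the disks $Z_{ij}$. The two circles divide $Z_{ij}$ into four sectors, each of mass at least some $\tau$ of order $n^{-31}$.

Define $\mu_{ij}$ from $\mu$ as follows. Add mass $\tau$ to the sector inside both $B_i$ and $O_j$ and to the sector inside neither, and remove mass $\tau$ from each of the other two sectors. This lowers the mass of $O_1\cup\dots\cup O_n\cup B_0\cup\dots\cup B_i$ by $\tau$. Thus $V(1)\leq1-\tau$ for the source $\mu_{ij}$, whereas $V(1)=1$ for $\mu$.

A query can distinguish $\mu_{ij}$ from $\mu$ only if it involves both $B_i$ and $O_j$, or a halfplane whose boundary meets $Z_{ij}$. So it does this for at most $C^2+4C$ pairs $(i,j)$. For large $N$, the queries made on the input $\mu$ must distinguish it from all $n^2$ measures $\mu_{ij}$, and the bound follows.
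\end{proof}

\section{Description of Algorithm}\label{sec: algorithm}
Algorithm \ref{alg: main} collects the steps of Section \ref{sec: main}. It can replace both the Hall test and the final matching computation in the bisection scheme of \cite{BK}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$\nu$, $\omega$, $\delta$, and access to the $\mu$-masses of cells.}
\KwOut{Cells $\cP$ and a valid matching of mass at least $V(\omega)-\delta$.}
$\eta\leftarrow\delta/(16k)$, \ $\cP\leftarrow$ the charts of Lemma \ref{lem: charts}\;
\For{$s=1,\dots,\lceil2k\ln(4/\delta)\rceil$}{
$\cP'\leftarrow$ the refinement of $\cP$ from Lemma \ref{lem: refinement}\;
$M\leftarrow$ the matching of $\cP'$ from Lemma \ref{lem: flow}\;
$\cP\leftarrow$ the compression of $(\cP',M)$ from Proposition \ref{prop: compression}\;
}
\Return{$\cP$ and its matching from Lemma \ref{lem: flow}}
\caption{Refine, match, compress}
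\label{alg: main}
\end{algorithm}
\medskip

Our bounds are asymptotic, and we have not implemented the algorithm. Two questions remain open. First, for even $d\geq4$ there is a gap of $N^{1/2}$ between Corollary \ref{cor: main} and Proposition \ref{prop: cubes}. Second, Propositions \ref{prop: round} and \ref{prop: queries} concern explicit maps and general sources. They do not rule out a subquadratic method for the Euclidean value $\W(\mu,\nu)$ when $\mu$ is given by a formula.

\end{document}
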